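# THE OPTIMAL LINEAR RATE OF CYCLIC MULTI-BLOCK SPLITTING AND A FOURTH-ROOT SPEED-UP BY GAUSSIAN BACK SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ maximal monotone operators coupled by a matrix $Q$ with positive definite symmetric part. Linearly constrained separable convex programs take this form under a nondegeneracy condition. For every such $Q$, we determine exactly the best linear rate of deterministic methods that solve one subproblem per block in cyclic order. The worst case is taken over all block operators and over matrix variables with any number of columns. The optimal rate is the threshold of $m$ linear matrix inequalities in $m$ scalar weights, and every slower rate is achieved by a stationary forward sweep followed by a linear correction. For convex problems whose matrix satisfies the classical condition of SSOR theory, we also show that Gaussian back substitution with momentum needs only $O(\kappa^{1/4})$ sweeps per digit of accuracy, where $\kappa$ is the condition number, even when every block is nonsmooth. For the finite difference Laplacian, in the same worst-case model, no cyclic order improves on this fourth root, and parallel splitting needs the square root.

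**Key words.** alternating direction method, Gaussian back substitution, operator splitting, optimal rate, diagonal stability, SSOR preconditioning

**AMS subject classifications.** 90C25, 65K05, 65K15, 47H05

## 1. Introduction.

The alternating direction method of multipliers (ADM) [12, 14] solves the case $m=2$ of the separable convex program

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b\Big\}
\tag{1.1}
$$

by treating one function at a time. Here the $\theta_i$ are closed proper convex functions. They may take the value $+\infty$, so set constraints are included. ADM uses them only through subproblems of the form

$$
\min_{x_i}\ \theta_i(x_i)+\frac\beta2\|A_ix_i-a_i\|^2 .
\tag{1.2}
$$

For $m\ge3$, the direct extension of ADM can diverge [7]. He, Tao, and Yuan [16] obtained a convergent method by using the forward sweep over the subproblems as a prediction and correcting it by a Gaussian back substitution. They proposed other combinations of sweeps and substitutions, and the rates of such methods, as topics for further study. Later work has provided sublinear rates [17], linear rates of ADM under curvature assumptions [10, 21], a general recipe for corrections [18], the numerical design of splittings within a parametrized family [3], and examples on which back substitution is slow [27]. Each of these results concerns a particular method or family. They leave a more basic question unanswered. Given the coupling and the order of the blocks, how much can one sweep accomplish, and is a linear correction enough to accomplish it?

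In this paper, we answer this question in the regime of linear convergence. We study the inclusion

$$
0\in T_i(x_i)+(Qx-c)_i,\qquad i=1,\dots,m,
\tag{1.3}
$$

where the $T_i$ are maximal monotone and $\operatorname{sym}Q:=\frac12(Q+Q^T)$ is positive definite. If $Q$ is symmetric and $T_i=\partial\theta_i$, then (1.3) is the optimality condition of

$$
\min_x\ F(x):=\frac12\langle x,Qx\rangle-\langle c,x\rangle+\sum_{i=1}^m\theta_i(x_i).
\tag{1.4}
$$

The model (1.1) reduces to (1.4) when enough of its blocks are strongly convex or smooth (Lemma 2.1). For weights $w_1,\dots,w_m$ and $\tau\in(0,1]$, let

$$
W_j=\operatorname{diag}(w_1I,\dots,w_jI,\ \tau w_{j+1}I,\dots,\tau w_mI),
$$

and define $\rho(Q)\ge0$ by

$$
\rho(Q)^2=\inf\big\{\tau\ \big|\ \text{there is } w \text{ with } \operatorname{sym}(W_jQ)\succ0 \text{ for } j=1,\dots,m\big\}.
\tag{1.5}
$$

Our main result (Theorem 4.5) is that $\rho(Q)$ is the optimal worst-case rate per sweep. It has two parts.

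(1) For every $\rho\in(\rho(Q),1)$, a stationary forward sweep followed by a linear correction contracts the error by the factor $\rho$ in a fixed norm, whatever the $T_i$ are.

(2) No deterministic method that solves the subproblems in the order $1,\dots,m$ can guarantee a reduction better than $\rho(Q)^k$ in $k$ sweeps. The method may use memory, varying penalties, and arbitrary nonlinear operations. The hard instances have matrix variables whose number of columns grows with $k$, and their $T_i$ are normal cones of affine subspaces.

Thus, in this model, the prediction-correction format of [16] loses nothing in rate, provided its two matrices are chosen properly. For $m=2$, formula (1.5) returns Young's optimal factor for successive overrelaxation (SOR) [28] and the rate of Giselsson and Boyd for relaxed ADM [13].

For many blocks the formula gives new rates. On second-order elliptic problems with a quasi-uniform mesh of size $h$, a suitable order needs only $O(h^{-1/2})$ sweeps per digit, which is the fourth root of the condition number. The optimal method uses dense linear algebra, so we also give a sparse method for (1.4). It rests on the observation that the matrix $MH^{-1}M^T$ in the analysis of [16] has the form of the symmetric SOR (SSOR) preconditioner. Gaussian back substitution makes this preconditioner compatible with momentum even when all $\theta_i$ are nonsmooth. The result is a fourth-root bound under the hypothesis that gives this bound for SSOR-preconditioned conjugate gradients on linear systems [1, 28].

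The closest earlier results are the following. Exact optimal complexities are known for a single smooth strongly convex function [11] and a single contraction [24]. For finite sums accessed through proximal maps, the order of the complexity is known [26]. We are not aware of an exact result for an arbitrary coupling matrix. Concerning (1.4), the symmetric Gauss–Seidel theorem of [19] permits one nonsmooth block, the acceleration in [6] treats two blocks, and the accelerated cyclic method of [20] depends on the square root of its condition number. Park [25] recently proved that the energy contraction factor of linear block Gauss–Seidel remains valid when separable convex terms are added. That estimate is unaccelerated.

Several tools are borrowed. A single inequality $\operatorname{sym}(WQ)\succ0$ is the classical notion of diagonal stability [2], and similar weights appear in Combes–Thomas decay estimates [9]. Shrinking a quadratic region that contains the solution is in the spirit of [5]. The adaptive choice of orthogonal directions in the lower bound is due to Nemirovsky and Yudin [22], and the momentum scheme is Nesterov's [23].

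Section 2 relates (1.1) to (1.3) and defines the class of methods. Section 3 presents the two algorithms, and section 4 proves their convergence and the lower bound. Section 5 evaluates the rates for several couplings, and section 6 concludes.

## 2. Variational characterization and sweep methods.

Let $n=n_1+\dots+n_m$. The unknown is a matrix $x\in\Re^{n\times r}$ with row blocks $x_i=J_i^Tx\in\Re^{n_i\times r}$, where $J_i$ is the $i$th block column of $I_n$. The number $r\ge1$ is arbitrary, and $r=1$ is the case of vector variables. We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$ and $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$.

Throughout, $Q\in\Re^{n\times n}$ satisfies $\operatorname{sym}Q\succ0$, and $T_i$ is maximal monotone on $\Re^{n_i\times r}$. A maximal monotone operator plus a strongly monotone affine map has exactly one zero [4]. Hence (1.3) has a unique solution $x^*$.

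A *query* to block $i$ is a pair $(B,z)$ with $B\in\Re^{n_i\times n_i}$, $\operatorname{sym}B\succ0$, and $z\in\Re^{n_i\times r}$. Its *answer* is the unique $\tilde x_i$ satisfying

$$
z\in T_i(\tilde x_i)+B\tilde x_i .
\tag{2.1}
$$

If $T_i=\partial\theta_i$ and $B$ is symmetric, the answer minimizes $\theta_i(x_i)+\frac12\|x_i\|_B^2-\langle z,x_i\rangle$.

A *sweep* consists of one query to each of the blocks $1,\dots,m$, in this order. A *sweep method* receives $Q$, $c$, and a starting point $x^0$, performs $k$ sweeps, and returns a point $\bar x$. Each query and the output may be arbitrary deterministic functions of the data and the earlier answers.

We now show how (1.1) fits this setting. Suppose that $\theta_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $0\le\mu_i<L_i\le\infty$. The values $\mu_i=0$ and $L_i=\infty$ impose no restriction. Let $A=(A_1,\dots,A_m)$ and $\nu_i=1/(L_i-\mu_i)$. The optimality conditions of (1.1) are

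$$
Ax=b,\qquad u=A^T\lambda,\qquad u_i\in\partial\theta_i(x_i)\quad(i=1,\dots,m).
\tag{2.2}
$$

**LEMMA 2.1.** *Assume that $Ax=b$ is solvable, that the columns of all $A_i$ with $\mu_i=0$ are jointly linearly independent, and that the columns of all $A_i$ with $L_i<\infty$ span the range of $A$. Then the substitution*

$$
\hat u_i=u_i-\mu_ix_i,\qquad \hat x_i=x_i-\nu_i\hat u_i
$$

*turns* (2.2) *into* (1.3) *for $\hat x$, with $T_i=\partial\hat\theta_i$. The matrix $Q$ is symmetric positive definite and depends only on the $A_i$, $\mu_i$, and $L_i$. Every closed proper convex $\hat\theta_i$ arises in this way, and $b=0$ gives $c=0$.*

*Proof.* Define $\hat\theta_i$ through its conjugate,

$$
\hat\theta_i^*=\Big(\theta_i-\frac{\mu_i}2\|\cdot\|^2\Big)^*-\frac{\nu_i}2\|\cdot\|^2 .
$$

By the duality between smoothness and strong convexity [4], this is a bijection from the allowed $\theta_i$ onto the closed proper convex functions. Moreover, $u_i\in\partial\theta_i(x_i)$ if and only if $\hat u_i\in\partial\hat\theta_i(\hat x_i)$.

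The subspace $\mathcal N=\ker A\times\operatorname{range}A^T$ has dimension $n$. Any two of its elements $(x,u)$ and $(x',u')$ satisfy $\langle x,u'\rangle=0$, and so

$$
-\langle\hat x,\hat u'\rangle=\sum_{i=1}^m\big(\mu_i\langle x_i,x_i'\rangle+\nu_i\langle\hat u_i,\hat u_i'\rangle\big).
$$

This form is symmetric and positive semidefinite. If the associated quadratic form vanishes at $(x,u)$, then the independence assumption gives $x=0$, and the spanning assumption then gives $u=0$. The image of $\mathcal N$ is therefore a graph $\hat u=-Q\hat x$ with $Q$ symmetric positive definite. Column by column, the first two conditions in (2.2) define a translate of $\mathcal N$, and its image has the form $\hat u=c-Q\hat x$. ∎

Under these assumptions $P=\beta A_i^TA_i+\mu_iI$ is positive definite, and the optimality condition of (1.2) reads $(I+\nu_iP)\hat u_i+P\hat x_i=\beta A_i^Ta_i$. This is a query with $B=(I+\nu_iP)^{-1}P$. Thus ADM, its direct extension, and the method of [16] are sweep methods. A general query still involves only one $\theta_i$, but need not have the form (1.2). Approximations of $(x^*,u^*)$ and of $\hat x^*$ are converted into each other by fixed affine maps, so the linear rates for the two agree.

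Finally, we record the structure of (1.5). Let $S_i=\operatorname{sym}(J_iJ_i^TQ)$, so that $\langle x,S_ix\rangle=\langle x_i,(Qx)_i\rangle$. For $w\in\Re^m$ and $\tau\in(0,1]$, put

$$
Z_j=\operatorname{sym}(W_jQ)=\sum_{i\le j}w_iS_i+\tau\sum_{i>j}w_iS_i,\qquad j=0,\dots,m.
\tag{2.3}
$$

Then

$$
Z_0=\tau Z_m,\qquad Z_i=Z_{i-1}+\delta_iS_i,\quad\text{where }\delta_i=(1-\tau)w_i .
\tag{2.4}
$$

We call $\tau$ *admissible*, and $w$ a *certificate* for $\tau$, if $Z_1,\dots,Z_m$ are positive definite. A certificate has positive entries, because the $i$th diagonal block of $Z_m$ is $w_i\operatorname{sym}Q_{ii}$.

**LEMMA 2.2.** *We have $\rho(Q)<1$, and the set of admissible values is the interval $(\rho(Q)^2,1]$.*

*Proof.* The value $\tau=1$ has the certificate $w=(1,\dots,1)$. By continuity, the admissible set is relatively open in $(0,1]$. If $\tau$ is increased while $w$ is kept fixed, each $Z_j$ is replaced by a convex combination of $Z_j$ and $Z_m$. Hence admissibility is preserved. ∎

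## 3. Two prediction-correction methods.

The first method applies to (1.3) in full generality. Fix an admissible $\tau<1$ and a certificate $w$, and define

$$
B_i=(J_i^TZ_i^{-1}J_i)^{-1}\Big(\frac2{\delta_i}I-J_i^TZ_i^{-1}Q^TJ_i\Big),\qquad
C_i=\frac{\delta_i}2Z_i^{-1}(Q^TJ_i+J_iB_i).
\tag{3.1}
$$

The matrix $B_i$ is chosen so that

$$
J_i^TC_i=I .
\tag{3.2}
$$

Lemma 4.1 shows that $\operatorname{sym}B_i\succ0$, so the subproblems below are valid queries.

**Algorithm 1 (weighted sweep for (1.3)).** Given $x^k$, set $y^0=x^k$. For $i=1,\dots,m$, perform the following two steps, and then set $x^{k+1}=y^m$.

*Step 1 (prediction).* Find $\tilde x_i^k$ such that

$$
0\in T_i(\tilde x_i^k)+(Qy^{i-1}-c)_i+B_i(\tilde x_i^k-y_i^{i-1}).
\tag{3.3a}
$$

*Step 2 (correction).* Set

$$
y^i=y^{i-1}+C_i(\tilde x_i^k-y_i^{i-1}).
\tag{3.3b}
$$

*Remark* 1. The corrections can be postponed to the end of the sweep. Let $C=(C_1,\dots,C_m)$, and let $\hat C$ be its block lower-triangular part, including the diagonal. By (3.2), the increments $a_i=\tilde x_i^k-y_i^{i-1}$ satisfy $\hat Ca=\tilde x^k-x^k$, and $\hat C$ is invertible. Let $\hat B$ be the sum of $\operatorname{diag}(B_i)$ and the strictly block lower-triangular part of $QC$. Then Algorithm 1 reads

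$$
0\in T(\tilde x^k)+Qx^k-c+\hat B\hat C^{-1}(\tilde x^k-x^k),\qquad
x^{k+1}=x^k+C\hat C^{-1}(\tilde x^k-x^k),
$$

where $T=T_1\times\dots\times T_m$. Since $\hat B\hat C^{-1}$ is block lower-triangular, this is a forward sweep followed by one linear correction.

*Remark* 2. The weights are found by solving linear matrix inequalities in $m$ unknowns. They and the matrices (3.1) do not depend on $c$, $r$, or the $T_i$. The $C_i$ are dense in general. If $n_i=1$, then $B_i$ is a positive number and (3.3a) is an ordinary resolvent or proximal step on $\Re^r$. If $n_i>1$, then $B_i$ may be nonsymmetric, and (3.3a) is a strongly monotone inclusion in block $i$ alone.

The second method applies to (1.4) and preserves the sparsity of $Q$. Let $Q=D+E+E^T$, with $D$ block diagonal and $E$ strictly block lower-triangular. For $\omega\in(0,2)$, define

$$
M=\frac1\omega D+E,\qquad H=M+M^T-Q=\Big(\frac2\omega-1\Big)D,\qquad G=MH^{-1}M^T .
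\tag{3.4}
$$

**Algorithm 2 (accelerated Gaussian back substitution for (1.4)).** Choose $s\in(0,1]$ with $s^2G\preceq Q$, and choose $x^0=v^0\in\operatorname{dom}F$. Given $(x^k,v^k)$, set $y^k=(x^k+sv^k)/(1+s)$.

*Step 1 (prediction).* For $i=1,\dots,m$, let $x_i^{k+1}$ minimize

$$
\theta_i(x_i)+\Big\langle (Qy^k-c)_i+\sum_{j<i}Q_{ij}(x_j^{k+1}-y_j^k),\,x_i\Big\rangle+\frac1{2\omega}\|x_i-y_i^k\|_{Q_{ii}}^2 .
\tag{3.5a}
$$

*Step 2 (Gaussian back substitution).* Compute $p^k$ and $v^{k+1}$ from

$$
H^{-1}M^Tp^k=x^{k+1}-y^k,\qquad v^{k+1}=(1-s)v^k+sy^k+\frac1sp^k .
\tag{3.5b}
$$

*Remark* 3. The matrix $H^{-1}M^T$ is block upper-triangular. For $\omega=1$ and $Q_{ij}=A_i^TA_j$, the linear system in (3.5b) has the form of the primal part of the back substitution in [16]. Unlike a backward Gauss–Seidel sweep, it does not involve the $\theta_i$.

## 4. Convergence and optimality.

The analysis has four phases:

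(1) show that Algorithm 1 is a strict contraction;

(2) build a hard instance from the failure of the inequalities in (1.5);

(3) combine these two results to identify the optimal rate;

(4) establish the rate of Algorithm 2.

### 4.1. The contractive property.

The proof rests on one identity.

**LEMMA 4.1.** *Let $B_i$ and $C_i$ be given by* (3.1). *Then $\operatorname{sym}B_i\succ0$, and all $e\in\Re^{n\times r}$ and $a\in\Re^{n_i\times r}$ satisfy*

$$
\|e\|_{Z_{i-1}}^2-\delta_i\big\langle a-e_i,\,(Qe)_i-B_ia\big\rangle=\|e-C_ia\|_{Z_i}^2+\|C_ia\|_{Z_{i-1}}^2 .
\tag{4.1}
$$

*Proof.* By (2.4) and (3.1), the left-hand side of (4.1) equals

$$
\|e\|_{Z_i}^2-\delta_i\big\langle e,(Q^TJ_i+J_iB_i)a\big\rangle+\delta_i\langle a,B_ia\rangle=\|e-C_ia\|_{Z_i}^2+R(a),
$$

where $R(a)=\delta_i\langle a,B_ia\rangle-\|C_ia\|_{Z_i}^2$ does not depend on $e$. To evaluate $R(a)$, take $e=C_ia$. Then $e_i=a$ by (3.2), so $R(a)=\|C_ia\|_{Z_{i-1}}^2$. This proves (4.1). It also gives

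$$
\delta_i\langle a,B_ia\rangle=\|C_ia\|_{Z_i}^2+\|C_ia\|_{Z_{i-1}}^2 ,
$$

which is positive for $a\ne0$ by (3.2). ∎

**THEOREM 4.2.** *Let $\tau\in(\rho(Q)^2,1)$, and let $w$ be a certificate for $\tau$. For all $r$, $c$, and maximal monotone $T_i$, the iterates of Algorithm* 1 *satisfy*

$$
\|x^{k+1}-x^*\|_{Z_m}^2\le\tau\|x^k-x^*\|_{Z_m}^2 .
$$

*Proof.* Put $e=x^*-y^{i-1}$ and $a=\tilde x_i^k-y_i^{i-1}$. By (3.3a) and (1.3),

$$
(c-Qy^{i-1})_i-B_ia\in T_i(\tilde x_i^k),\qquad (c-Qx^*)_i\in T_i(x_i^*).
$$

The monotonicity of $T_i$ gives $\langle a-e_i,(Qe)_i-B_ia\rangle\ge0$. Since $e-C_ia=x^*-y^i$, the identity (4.1) yields

$$
\|y^i-x^*\|_{Z_i}^2\le\|y^{i-1}-x^*\|_{Z_{i-1}}^2 .
$$

Chain these inequalities for $i=1,\dots,m$ and use $Z_0=\tau Z_m$. ∎

### 4.2. The lower bound.

For $t\ge1$, let $i(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. Thus the $t$th query of a sweep method goes to block $i(t)$.

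**LEMMA 4.3.** *If $\tau\in(0,1)$ is not admissible, then there are symmetric positive semidefinite $n\times n$ matrices $X_1,X_2,\dots$, not all zero, such that $X_{j+m}=\tau X_j$ for all $j$ and*

$$
\sum_{j=t}^{t+m-1}\operatorname{tr}(S_{i(t)}X_j)=0\qquad\forall\,t\ge1 .
\tag{4.2}
$$

*Proof.* As $w$ ranges over $\Re^m$, the tuples $(Z_1,\dots,Z_m)$ form a linear subspace. By assumption, it misses the open convex cone of tuples of positive definite matrices. The separation theorem gives a nonzero tuple $(X_1,\dots,X_m)$ of symmetric matrices that is orthogonal to the subspace and has a nonnegative inner product with every element of the cone. The latter property means that $X_j\succeq0$ for all $j$.

The coefficient of $w_i$ in $\sum_j\operatorname{tr}(Z_jX_j)$ must vanish. By (2.3), this says that

$$
\sum_{j=i}^m\operatorname{tr}(S_iX_j)+\tau\sum_{j=1}^{i-1}\operatorname{tr}(S_iX_j)=0 .
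$$

Extend the sequence by $X_{j+m}=\tau X_j$. The last equation is then (4.2) for $t=i$, and multiplication by powers of $\tau$ gives the remaining cases. ∎

We use $X_j$ as the Gram matrix of a part of the solution that is still hidden after $j$ queries.

**THEOREM 4.4.** *Let $k\ge1$, $r=n(2km+1)$, and $c=x^0=0$. For every sweep method with $k$ sweeps, there are affine subspaces $\mathcal X_i\subseteq\Re^{n_i\times r}$ with the following property. If each $T_i$ is the subdifferential of the indicator function of $\mathcal X_i$, then $x^*\ne0$ and the output $\bar x$ satisfies*

$$
\|\bar x-x^*\|_\Gamma\ge\rho(Q)^k\|x^0-x^*\|_\Gamma
$$

*for every symmetric positive definite $\Gamma\in\Re^{n\times n}$.*

*Proof.* The assertion is trivial if $\rho(Q)=0$. Otherwise, $\tau=\rho(Q)^2$ lies in $(0,1)$ and is not admissible, by Lemma 2.2. Take the $X_j$ from Lemma 4.3, let $K=km$, and choose $\xi_1,\dots,\xi_K\in\Re^{n\times n}$ with

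$$
\xi_j\xi_j^T=X_j\quad(j<K),\qquad \xi_K\xi_K^T=\sum_{j\ge K}X_j .
$$

*A family of instances.* Let $O_1,\dots,O_K\in\Re^{n\times r}$ be matrices whose $nK$ rows are orthonormal. Define

$$
x^*=\sum_{j=1}^K\xi_jO_j,\qquad
\zeta_i=\sum_{j<i}\xi_jO_j,\qquad
\eta_t=\sum_{j=t}^{\min\{t+m-1,K\}}\xi_jO_j
$$

for $1\le i\le m$ and $1\le t\le K$, and let

$$
\mathcal X_i=J_i^T\zeta_i+\operatorname{span}\{J_i^T\eta_t\mid i(t)=i\}.
\tag{4.3}
$$

For each $i$ we have $x^*=\zeta_i+\sum_{i(t)=i}\eta_t$, so $x_i^*\in\mathcal X_i$. The summands have mutually orthogonal row spaces, and multiplication from the left does not enlarge a row space. Hence, for $i(t)=i$,

$$
\langle J_i^T\eta_t,(Qx^*)_i\rangle=\langle\eta_t,S_i\eta_t\rangle=\sum_{j=t}^{\min\{t+m-1,K\}}\operatorname{tr}(S_i\xi_j\xi_j^T).
$$

If $t\le K-m$, the last sum is the one in (4.2). If $t>K-m$, it equals $\sum_{j\ge t}\operatorname{tr}(S_iX_j)$, which is the total of the sums (4.2) for $t,t+m,t+2m,\dots$. It vanishes in both cases. Thus $-(Qx^*)_i$ is normal to $\mathcal X_i$, and $x^*$ solves (1.3) with $c=0$.

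*Choice of the $O_j$.* We run the method and choose $O_j$ only after query $j$ has been answered. Let $(B^t,z^t)$ be query $t$, and let $i=i(t)$. The affine subspace

$$
\mathcal X_i^t=J_i^T\zeta_i+\operatorname{span}\{J_i^T\eta_{t'}\mid i(t')=i,\ t'<t\}
$$

depends only on $O_1,\dots,O_{t-1}$. We answer with the unique $\tilde x\in\mathcal X_i^t$ for which $z^t-B^t\tilde x$ is normal to $\mathcal X_i^t$.

We then choose $O_t$ with orthonormal rows that are orthogonal to the rows of $O_1,\dots,O_{t-1}$ and of $z^1,\dots,z^t$. For $t=K$, we first obtain the output $\bar x$ and require orthogonality to its rows as well. At most $2nK$ rows have to be avoided, so the choice is possible.

*Consistency.* We check that the answer $\tilde x$ to query $t$ is also correct for the final set (4.3). Clearly $\tilde x\in\mathcal X_i$. The rows of $B^t\tilde x$ lie in the row space of $O_1,\dots,O_{t-1}$, and the rows of $z^t$ are orthogonal to those of $O_j$ for all $j\ge t$. Therefore $z^t-B^t\tilde x$ is orthogonal to $J_i^T\eta_{t'}$ for $t'\ge t$ too, and it is normal to $\mathcal X_i$. Being deterministic, the method poses the same queries and returns the same $\bar x$ on the instance (4.3).

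*The error.* Since $(x^*-\bar x)O_K^T=\xi_K$ and $O_K$ has orthonormal rows,

$$
\|\bar x-x^*\|_\Gamma^2\ge\operatorname{tr}(\Gamma\xi_K\xi_K^T)\ge\sum_{j>K}\operatorname{tr}(\Gamma X_j)=\tau^k\sum_{j\ge1}\operatorname{tr}(\Gamma X_j)=\tau^k\|x^*\|_\Gamma^2 .
$$

The last quantity is positive because the $X_j$ are not all zero. ∎

*Remark* 4. The same proof, with a larger $r$, applies if any fixed number of queries is allowed at each visit to a block. One answers all queries of visit $t$ from $\mathcal X_i^t$ and chooses $O_t$ when the visit ends.

### 4.3. The optimal rate.

Define the minimax error of $k$ sweeps by

$$
e_k(Q)=\inf_{\text{sweep methods}}\ \sup\ \frac{\|\bar x-x^*\|}{\|x^0-x^*\|},
$$

where the supremum is over all $r$, $c$, maximal monotone $T_i$, and $x^0\ne x^*$.

**THEOREM 4.5.** *For every block partition and every $Q$ with $\operatorname{sym}Q\succ0$,*

$$
e_k(Q)\ge\rho(Q)^k\quad\forall\,k\ge1,\qquad\text{and}\qquad\lim_{k\to\infty}e_k(Q)^{1/k}=\rho(Q).
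$$

*Both assertions remain true if the $T_i$ are restricted to subdifferentials of closed proper convex functions.*

*Proof.* Theorem 4.4 gives the lower bound for both classes of operators. For each $\tau\in(\rho(Q)^2,1)$, Theorem 4.2 gives $e_k(Q)\le\operatorname{cond}(Z_m)^{1/2}\tau^{k/2}$. Take $k$th roots, let $k\to\infty$, and then let $\tau$ decrease to $\rho(Q)^2$. ∎

### 4.4. Convergence of Algorithm 2.

In this subsection $Q$ is symmetric, $F$ is given by (1.4), and $F^*=F(x^*)$. A proximal gradient step in the metric $G$ would couple all blocks in one subproblem. The next lemma shows that a sweep and a back substitution together satisfy the inequality on which the analysis of such a step is based.

**LEMMA 4.6.** *For an arbitrary $y^k$, let $x^{k+1}$ and $p^k$ be given by* (3.5). *Then*

$$
F(x)\ge F(x^{k+1})+\langle Gp^k,y^k-x\rangle+\frac12\|p^k\|_G^2+\frac12\|x-y^k\|_Q^2\qquad\forall\,x .
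\tag{4.4}
$$

*Proof.* Write $y=y^k$, $x^+=x^{k+1}$, and $a=x^+-y$. The optimality conditions of (3.5a) say that $c-Qy-Ma$ is a subgradient of $\sum_i\theta_i$ at $x^+$. Add the subgradient inequality to the exact expansion of the quadratic part of $F$ about $y$. This gives

$$
\begin{aligned}
F(x)-F(x^+)&\ge\langle Ma,x^+-x\rangle-\tfrac12\|a\|_Q^2+\tfrac12\|x-y\|_Q^2\\
&=\langle Ma,y-x\rangle+\tfrac12\|a\|_H^2+\tfrac12\|x-y\|_Q^2 .
\end{aligned}
$$

By (3.4) and (3.5b), $Ma=Gp^k$ and $\|a\|_H=\|p^k\|_G$. ∎

**THEOREM 4.7.** *Let $Q$ be symmetric positive definite. For arbitrary closed proper convex $\theta_i$, Algorithm* 2 *satisfies*

$$
\frac12\|x^k-x^*\|_Q^2\le F(x^k)-F^*\le2(1-s)^k\big(F(x^0)-F^*\big).
$$

*Proof.* The first inequality is the strong convexity of $F$. For the second, put

$$
g^k=(1-s)(y^k-x^k)+s(y^k-x^*).
$$

Add (4.4) at $x=x^k$ with weight $1-s$ and at $x=x^*$ with weight $s$. Using $Q\succeq s^2G$, we obtain

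$$
F(x^{k+1})-F^*\le(1-s)\big(F(x^k)-F^*\big)-\langle Gp^k,g^k\rangle-\tfrac12\|p^k\|_G^2-\tfrac{s^3}2\|y^k-x^*\|_G^2 .
$$

Since $y^k-x^k=s(v^k-y^k)$, we have $g^k=s[(1-s)(v^k-x^*)+s(y^k-x^*)]$. Hence $s(v^{k+1}-x^*)=g^k+p^k$, and the convexity of the squared norm gives

$$
\tfrac{s^2}2\|v^{k+1}-x^*\|_G^2\le(1-s)\tfrac{s^2}2\|v^k-x^*\|_G^2+\tfrac{s^3}2\|y^k-x^*\|_G^2+\langle Gp^k,g^k\rangle+\tfrac12\|p^k\|_G^2 .
$$

Adding the two estimates shows that $F(x^k)-F^*+\frac{s^2}2\|v^k-x^*\|_G^2$ is reduced by the factor $1-s$ at each iteration. Its initial value is at most $F(x^0)-F^*+\frac12\|x^0-x^*\|_Q^2\le2(F(x^0)-F^*)$. ∎

*Remark* 5. A point $x^0\in\operatorname{dom}F$ is obtained by one sweep (3.5a) from any $y$. By (4.4), it satisfies $F(x^0)-F^*\le\frac12\|y-x^*\|_G^2\le\frac1{2s^2}\|y-x^*\|_Q^2$.

The matrix $G$ is the SSOR preconditioner, so the classical estimate for it [1, 28] determines a valid $s$. We include the short calculation.

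**COROLLARY 4.8.** *Let $Q$ be symmetric positive definite, and suppose that*

$$
D\preceq\chi Q\qquad\text{and}\qquad ED^{-1}E^T\preceq\tfrac14D+\gamma Q
\tag{4.5}
$$

*with $\gamma\ge0$. Then Algorithm* 2 *can be run with*

$$
\omega=\frac2{1+\sqrt{(2+4\gamma)/\chi}},\qquad s=\Big(\tfrac12+\sqrt{(\tfrac12+\gamma)\chi}\Big)^{-1/2}.
$$

*It reduces the objective error by a factor $\varepsilon\in(0,1)$ in $O\big((1+\gamma)^{1/4}\chi^{1/4}\log(2/\varepsilon)\big)$ sweeps. One may always take $\chi=\operatorname{cond}(Q)$.*

*Proof.* Let $\alpha=2/\omega-1$. Then $H=\alpha D$ and $M=\frac\alpha2D+(\frac12D+E)$, so

$$
G=\frac\alpha4D+\frac12Q+\frac1\alpha\Big(\frac12Q+ED^{-1}E^T-\frac14D\Big)\preceq\Big(\frac{\alpha\chi}4+\frac12+\frac{1+2\gamma}{2\alpha}\Big)Q=s^{-2}Q .
$$

Since $D$ and $Q$ have the same diagonal blocks, $\chi\ge1$, and so $s<1$. Now apply Theorem 4.7. The last assertion follows from $D\preceq\lambda_{\max}(Q)I$. ∎

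## 5. Applications.

We evaluate $\rho(Q)$ in three settings. Optimality is always meant in the sense of Theorem 4.5.

### 5.1. Symmetric coupling and the case of two blocks.

Let $Q$ be symmetric and $m\ge2$. For $1\le j<m$, let $\sigma_j\in[0,1)$ be the maximum of $\langle p,Qq\rangle$ over vectors with $\|p\|_Q=\|q\|_Q=1$, where $p$ is supported on the first $j$ blocks and $q$ on the others. Put

$$
\sigma=\max_j\sigma_j,\qquad \varrho=\frac{\sigma}{1+\sqrt{1-\sigma^2}},\qquad\text{so that}\quad\varrho^2=\frac{1-\sqrt{1-\sigma^2}}{1+\sqrt{1-\sigma^2}} .
$$

**COROLLARY 5.1.** *For symmetric positive definite $Q$, we have $\varrho^2\le\rho(Q)\le\varrho$. If $m=2$, then $\rho(Q)=\varrho^2$.*

*Proof.* The quadratic form

$$
(a,b)\mapsto Pa^2+Rb^2-\sigma(P+R)ab
\tag{5.1}
$$

is positive definite exactly when $P,R>0$ and $\varrho^2<R/P<\varrho^{-2}$. Here $\varrho^{-2}=\infty$ if $\sigma=0$.

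Suppose that $W$ has the weight $P>0$ on the first $j$ blocks and the weight $R>0$ on the others, and split $x=p+q$ accordingly. Then $\langle x,WQx\rangle$ is at least the value of (5.1) at $(\|p\|_Q,\|q\|_Q)$. Hence $w=(1,\dots,1)$ certifies every $\tau>\varrho^2$. If $m=2$, then $w=(1,\tau^{-1/2})$ certifies every $\tau>\varrho^4$.

Conversely, let $w$ certify $\tau$, and let $j$, $p$, and $q$ attain $\sigma$. By the Lagrange conditions, $Q(q-\sigma p)$ vanishes on the first $j$ blocks and $Q(p-\sigma q)$ vanishes on the others. For $x=ap-bq$, the value $\langle x,Z_mx\rangle$ is therefore (5.1) with $P=\langle p,W_mQp\rangle$ and $R=\langle q,W_mQq\rangle$. The value $\langle x,Z_jx\rangle$ is the same form with $\tau R$ in place of $R$. Thus $R/P<\varrho^{-2}$ and $\tau R/P>\varrho^2$, which gives $\tau>\varrho^4$. ∎

The number $\varrho^2$ is Young's optimal SOR factor for two blocks. As another example, consider (1.1) with the constraint $x_1=x_2$, where $\theta_1$ has parameters $0<\mu<L<\infty$ and $\theta_2$ is arbitrary. Lemma 2.1 gives

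$$
Q=\begin{pmatrix}L-\mu&\mu-L\\ \mu-L&L\end{pmatrix},\qquad \sigma^2=1-\frac\mu L,\qquad \rho(Q)=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
$$

This is the rate obtained in [13], which is therefore optimal among all sweep methods.

### 5.2. Equally coupled blocks.

Let $n_i=1$ and $Q=aI+\mathbf 1\mathbf 1^T$ with $a>0$. Up to scaling, this is the matrix of the slow example in [27]. With $a=\mu/L$, it also arises in the dual of minimizing $\frac\mu2\|z\|^2+\sum_if_i(z)$, where the $f_i$ are convex with $L$-Lipschitz gradients.

**COROLLARY 5.2.** *For this matrix and $m\ge2$, we have $\rho(Q)=e^{-m\varphi}$, where $\varphi$ is the positive root of*

$$
\frac{\sinh m\varphi}{\sinh\varphi}=m+2a .
$$

*Proof.* Write $\tau=e^{-2m\psi}$ with $\psi>0$. The certificates for $\tau$ form a convex set. The condition $\operatorname{sym}(WQ)\succ0$ is unchanged by permuting the diagonal of $W$ or multiplying it by a positive number. Up to these operations, the map

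$$
w\mapsto\tau^{1/m}(w_2,\dots,w_m,w_1/\tau)
$$

permutes $W_1,\dots,W_m$ cyclically. It therefore preserves certificates, and its $m$th power is the identity. Averaging over an orbit shows that $\tau$ is admissible if and only if the fixed point $w_i=e^{2\psi i}$ certifies it. For this $w$, it suffices to test $Z_m$.

Let $p_i=e^{\psi i}$ and $q_i=e^{-\psi i}$. Then

$$
W_m^{-1/2}Z_mW_m^{-1/2}=aI+\tfrac12(pq^T+qp^T),
$$

whose least eigenvalue is $a+\frac12(m-\|p\|\,\|q\|)$. Finally, $\|p\|\,\|q\|=\sinh m\psi/\sinh\psi$ increases from $m$ to $\infty$ with $\psi$. ∎

### 5.3. Elliptic variational inequalities.

Discretized obstacle and friction problems have the form (1.3) with one block per mesh node. For mesh size $h$, the condition number is of order $h^{-2}$. We first bound the optimal rate on general meshes.

**THEOREM 5.3.** *Let $\Omega\subset\Re^d$ be a bounded Lipschitz polyhedral domain with a family of shape-regular, quasi-uniform simplicial meshes of size $h\le1$. Let $Q$ be the stiffness matrix, for scalar or vector-valued piecewise linear elements, of a bilinear form that is bounded and coercive in the $H^1$ norm uniformly in $h$. Take one block per free node, and order the nodes by their first coordinate. Then $\rho(Q)\le1-c_0\sqrt h$, where $c_0>0$ does not depend on $h$.*

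*Proof.* Fix $j$, and let $x'$ be obtained from $x$ by setting the first $j$ blocks to zero. Let $v$ and $v'$ be the corresponding finite element functions. On each element, $v'$ equals $v$ or $0$, unless the element has free nodes in both groups. The exceptional elements lie in a slab $\Sigma$ of width $2h$ perpendicular to the first axis.

On an exceptional element $\Delta$, norm equivalence and the inverse inequality give $\|v'\|_{H^1(\Delta)}\le Ch^{-1}\|v\|_{L^2(\Delta)}$. Extending $v$ boundedly to $H^1(\Re^d)$ and integrating the trace inequality over the hyperplanes in $\Sigma$ gives $\|v\|_{L^2(\Sigma\cap\Omega)}^2\le Ch\|v\|_{H^1(\Omega)}^2$. Hence $\|v'\|_{H^1(\Omega)}\le Ch^{-1/2}\|v\|_{H^1(\Omega)}$.

By boundedness and coercivity, $|\langle x',Qx\rangle|\le C_1h^{-1/2}\langle x,Qx\rangle$, with $C_1\ge1$ independent of $h$ and $j$. For $w=(1,\dots,1)$ we have

$$
\langle x,Z_jx\rangle=\langle x,Qx\rangle-(1-\tau)\langle x',Qx\rangle .
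$$

Thus every $\tau>1-\sqrt h/C_1$ is admissible, and we may take $c_0=1/(2C_1)$. ∎

For the model problem, the sparse method achieves this order, and the order cannot be improved. Let $h=1/N$ with $N$ divisible by $4$. Let $Q=2dI-\mathcal A$, where $\mathcal A$ is the adjacency matrix of the grid $\{1,\dots,N-1\}^d$, and let $n_i=1$. The largest eigenvalue of $\mathcal A$ is $2d\cos\pi h$, with eigenvector $\phi(t_1,\dots,t_d)=\prod_l\sin(\pi ht_l)$.

**THEOREM 5.4.** *For this finite difference Laplacian, the following statements hold.*

(1) *In the lexicographic order, Algorithm* 2 *with $\omega=2/(1+2\sin\frac{\pi h}2)$ and $s=\sqrt h$ satisfies*

$$
F(x^k)-F^*\le2(1-\sqrt h)^k\big(F(x^0)-F^*\big)
$$

*for all closed proper convex $\theta_i$ on $\Re^r$. Each iteration uses one proximal step per node and $O(dnr)$ further operations.*

(2) *In every order of the nodes, $\rho(Q)\ge1-C_d\sqrt h$, where $C_d$ depends only on $d$.*

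(3) *In the red-black order, $\rho(Q)=(1-\sin\pi h)/(1+\sin\pi h)$. This number is also a lower bound, in the sense of Theorem* 4.4, *for the rate of deterministic methods that query all nodes simultaneously.*

*Proof.* (1) Each row and each column of $E$ has at most $d$ nonzero entries, all equal to $-1$. Thus $\|E\|\le d$, and (4.5) holds with $\gamma=0$ and $\chi=1/(2\sin^2\frac{\pi h}2)$. Since $\sin\frac{\pi h}2\ge h$, the proof of Corollary 4.8 gives $G\preceq(\frac12+\frac1{2h})Q\preceq h^{-1}Q$. Now apply Theorem 4.7.

(2) The nodes with all coordinates in $(N/4,3N/4]$ form a cube of side $\ell=N/2$, on which $\phi\ge2^{-d/2}$. Choose $j$ so that the first $j$ nodes include exactly half of this cube. Join each node of one half to each node of the other by the grid path that adjusts the coordinates one after another. There are $\ell^{2d}/4$ paths, and an edge lies on at most $\ell^{d+1}$ of them. Hence at least $\ell^{d-1}/4$ edges of the cube join the two halves.

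Split $\phi=p+q$ into its parts on the first $j$ nodes and on the others. Then $g:=-\langle p,Qq\rangle\ge2^{-d-2}\ell^{d-1}$, while $\|\phi\|_Q^2\le d\pi^2h^{2-d}$. Therefore

$$
\sigma_j\ge\frac{2g}{\|p\|_Q^2+\|q\|_Q^2}=\frac{2g}{2g+\|\phi\|_Q^2}\ge1-C_d'h .
$$

Corollary 5.1 gives $\rho(Q)\ge\varrho^2\ge1-2\sqrt{1-\sigma^2}\ge1-C_d\sqrt h$.

(3) The cut between the two colors has $\sigma_j=\cos\pi h$, so Corollary 5.1 gives the lower bound. For the upper bound, take $w_i=1$ on the red nodes and $w_i=\tau^{-1/2}$ on the black nodes. In every $W_j$, the weights of adjacent nodes have the ratio $\tau^{\pm1/2}$. Hence

$$
W_j^{-1/2}Z_jW_j^{-1/2}=2dI-\tfrac12(\tau^{1/4}+\tau^{-1/4})\mathcal A .
$$

This matrix is positive definite exactly when $\sqrt\tau>(1-\sin\pi h)/(1+\sin\pi h)$. Finally, a method that poses its $m$ queries simultaneously is a sweep method for every order, and in particular for the red-black order. ∎

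Statement (3) covers Jacobi-type splittings, accelerated proximal gradient methods, and the two-block ADM that separates the quadratic term from $\sum_i\theta_i$ with a diagonal penalty. In the worst case, they all need at least a constant times $h^{-1}$ iterations per digit, even if they solve linear systems with $Q$ exactly. Algorithm 2 needs $O(h^{-1/2})$. Linear SOR has the same spectral radius in the lexicographic and red-black orders [28], so that spectral radius does not reveal this difference between them.

These lower bounds concern methods that access the $\theta_i$ through queries, and they require $r$ to grow with $k$. They do not restrict specialized solvers for scalar obstacle problems, such as multigrid methods [15] or the near-linear-time graph algorithm of [8].

## 6. Conclusions.

For every coupling matrix with positive definite symmetric part, the best worst-case linear rate of deterministic cyclic splitting, uniform in the number of columns, is the number $\rho(Q)$ in (1.5). Solutions of the matrix inequalities give prediction-correction methods, and a proof of their infeasibility gives a hard convex instance. Under the SSOR condition (4.5), Gaussian back substitution with momentum achieves a fourth-root dependence on the condition number with all blocks nonsmooth. For the finite difference Laplacian, this dependence is optimal in the same model. We have not treated random or adaptive orders, lower bounds for a fixed number of columns, or the degenerate cases of (1.1) excluded by Lemma 2.1.
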